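# Selecting the Most Efficient Firms under Free Disposal: Sharp Local Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Simar and Weiner showed that the FDH efficiency score of a fixed production plan has a Weibull error of order $n^{-1/d}$, where $d$ is the number of inputs and outputs. We determine how much can be gained when the firms to be evaluated are chosen from the data. Observations are independent and noiseless, with a bounded density that is uniformly continuous and bounded away from zero near the frontier. Optimality is local asymptotic minimax, over free disposal frontiers uniformly close to a smooth, strictly monotone one, with no common bound on curvature.

The optimal law of the inefficiency of a selected firm is exponential with scale $[\mu_*(dn)^{1/d}(\log n)^{1-1/d}]^{-1}$, where $\mu_*$ is the largest Weibull parameter along the frontier. We also find, with exact constants, the shortest confidence interval at a data-chosen plan and the largest probability that a list of $n^\gamma$ firms, $\gamma<1-1/d$, contains the truly best one. A randomized rule attains these bounds without knowing the frontier or the density. Its confidence bounds are asymptotically exact even for discontinuous frontiers.

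## 1 Introduction

Efficiency analysis compares firms, which turn $p$ inputs into $q$ outputs, with the frontier of an unknown production set. One of its purposes is to name a few firms as examples of best practice. The Free Disposal Hull (FDH) of Deprins, Simar and Tulkens [2] does not settle this question, since it gives the score 1 to every undominated firm.

Park, Simar and Weiner [9] proved that the FDH error at a fixed plan is of order $n^{-1/d}$, $d=p+q$. The limit is a Weibull law with a parameter $\mu_{NW}$, from which they obtain a bias correction and confidence bounds. In their application (their Figure 4), most firms with score 1 have wide bounds, but a few have narrow ones. This suggests two questions. How narrow can a valid bound be if we choose the firm after seeing the data? And how close to the frontier can we guarantee the chosen firm to be?

Earlier work concerns other losses or other models. Korostelev, Simar and Tsybakov [6] give an asymptotically minimax estimator of a whole monotone boundary in the Hausdorff metric. Daouia, Florens and Simar [1] extend the pointwise theory by extreme value methods. Hall, Park and Stern [3] obtain faster rates by exploiting smoothness of the frontier. Selection of the best firm has been studied in stochastic frontier models with a parametric frontier by Horrace and Schmidt [5] and Horrace [4].

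Two ideas used below have precedents in boundary estimation. Blockwise extremes are used by Reiß and Selk [11], and exponential posterior laws under step function priors are derived by Reiß and Schmidt-Hieber [10]. We know of no published minimax theory for selecting firms under free disposal.

We give such a theory, with exact constants. For a single firm it is governed by
$$\Lambda_n=\mu_*(dn)^{1/d}(\log n)^{1-1/d},$$
where $\mu_*$ is the maximum of $\mu_{NW}$ along a smooth, strictly monotone reference frontier. The following three guarantees can be given uniformly over a shrinking neighbourhood of that frontier, and none can be improved to first order.

* The inefficiency of the selected firm, multiplied by $\Lambda_n$, is stochastically no larger than a standard exponential variable.
* A confidence interval of level $1-\alpha$ for its log efficiency score has length at most $\log(1/\alpha)/\Lambda_n$. No other data-chosen plan, observed or not, admits a shorter one.
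* The selected firm is the truly best one with probability at least $\Lambda_n/(n\kappa)$, where $\kappa$ is the density of the inefficiency at zero.

So the order $n^{-1/d}$ can be improved by the factor $(\log n)^{1-1/d}$ and by no more. The first and third statements extend to lists of $n^\gamma$ firms, $\gamma<1-1/d$, and to the $k$ best firms for any $k$.

Every model used in the lower bound satisfies Assumptions A I–A III of [9] at its interior frontier points, but the curvature of these frontiers is not uniformly bounded. The bound therefore applies to methods that, like the FDH, rely on free disposal. It does not apply when convexity or a fixed curvature bound is imposed. We assume independent observations without noise, and a density that is positive and continuous up to the frontier.

Section 2 sets up the model. Section 3 states the lower bound, describes the rule and shows that it attains the bound. Section 4 evaluates the constants in an example, and Section 5 concludes. Proofs are in the appendix.

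## 2 The frontier model

### 2.1 Production set

Let $p,q\ge1$. We describe a plan $(x,y)$ with positive outputs by
$$s=\Big(x^1,\dots,x^p,\log\frac{y^1}{y^q},\dots,\log\frac{y^{q-1}}{y^q}\Big)\in\mathbb R^{d-1},\qquad t=\log y^q .$$
The inputs and output mix $s$ range over a known compact box $D$ with nonempty interior. Put
$$\rho_0(\sigma)=\max(0,\sigma_{p+1},\dots,\sigma_{d-1}),\qquad 
\rho(\sigma)=\begin{cases}\rho_0(\sigma)&\text{if }\sigma_1,\dots,\sigma_p\ge0,\\ \infty&\text{otherwise.}\end{cases}$$
A plan $(s,t)$ *dominates* $(s',t')$, meaning that it uses no more of any input and yields no less of any output, exactly when $t'\le t-\rho(s'-s)$.

The production set is $\Psi=\{(s,t):s\in D,\ t\le G(s)\}$. Free disposal is the condition
$$G(s')\ge G(s)-\rho(s'-s)\qquad(s,s'\in D).\tag{1}$$

### 2.2 Efficiency and selection

The Farrell output score $\vartheta$ satisfies $\log\vartheta=G(s)-t$. For observed firms $(S_i,T_i)$, $i\le n$, we call $U_i=G(S_i)-T_i$ the *inefficiency*. Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered values and $R_i$ the rank of $U_i$. The truly best firm has rank 1. Neither $U_i$ nor $R_i$ is observed.

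A *selection rule* is a possibly randomized function of the data that returns a list of $m=m_n$ distinct firms. Throughout,
$$\frac{\log m}{\log n}\to\gamma\in\Big[0,1-\frac1d\Big),\qquad a:=1-\frac1d-\gamma .$$
We write $I$ for a firm drawn uniformly from the list. For $m=1$ it is the selected firm.

### 2.3 The North West parameter

To a slope $b\in\mathbb R^{d-1}$ we attach the $d$ *shadow prices*
$$b_1,\dots,b_p,\quad -b_{p+1},\dots,-b_{d-1},\quad 1+b_{p+1}+\dots+b_{d-1}.$$
Let $\mathcal B$ be the set of slopes for which all of them are positive, and let $\Pi(b)$ be their product. Define
$$N_b(\sigma)=\rho(\sigma)+b\cdot\sigma,\qquad K(b,\zeta)=\{\sigma:N_b(\sigma)\le\zeta\}.$$

Under a linear frontier of slope $b\in\mathcal B$, the feasible plans that dominate a plan of inefficiency $\zeta$ form a simplex of volume $\zeta^d/(d!\,\Pi(b))$; see Lemma A.1. If $(S_i,T_i)$ has density $f$ and $G$ is smooth, then
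$$\mu(s)=\Big(\frac{f(s,G(s))}{d!\,\Pi(\nabla G(s))}\Big)^{1/d}\tag{2}$$
is therefore the parameter $\mu_{NW}$ of [9] at the frontier plan over an interior point $s$.

## 3 The main results

### 3.1 A bound for all rules

**Assumption B I** *The $(S_i,T_i)$ are iid with a density $f$ that vanishes outside $\Psi$. The function $G$ is measurable and satisfies (1).*

**Assumption B II** *For constants $t_0$ and $L$ we have $t_0+1/L\le G\le t_0+L$, $f\le L$ and $\int f(s,t)\,dt\le L$. On $\Psi^\circ=\Psi\cap\{t\ge t_0\}$, the density is at least $1/L$ and has modulus of continuity $\omega$.*

Let $\mathcal P$ be the class of these models for fixed $t_0$, $L$ and $\omega$. Its frontiers may have jumps and flat parts. A model is called *regular* if it also satisfies the next condition.

**Assumption B III** *The density is Lipschitz on $\Psi^\circ$. The gradient $\nabla G$ exists, is Lipschitz on $D$, and takes values in $\mathcal B$.*

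Regular models satisfy A I–A III of [9] at every frontier point over the interior of $D$.

Fix a regular model $P_0=(G_0,f_0)$, define $\mu(s)$ by (2), and put
$$\mu_*=\max_{s\in D}\mu(s),\qquad \kappa=\int_D f_0(s,G_0(s))\,ds,\qquad h=\Big(\frac{\log n}{n}\Big)^{1/d}.$$

We form a neighbourhood of $P_0$ by moving its frontier. Let $\bar f(s,t)=f_0(s,\min\{t,G_0(s)\})$, and let $P_G$ have density proportional to $\bar f\,1\{t\le G(s)\}$. Fix $\varepsilon_n\to0$ with $\varepsilon_n/h\to\infty$, and set
$$\mathcal N_n=\{P_G:\ G\text{ is measurable, satisfies (1), and }\|G-G_0\|_\infty\le\varepsilon_n\}.$$
For large $n$ these sets lie in a single class $\mathcal P$. Let $\mathcal N_n^{\rm reg}$ consist of the regular members of $\mathcal N_n$.

The following heuristic identifies the right scale. A firm at $s$ with inefficiency $u$ dominates all firms over the window $s+K(\nabla G_0(s),\zeta)$ with probability about
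$$\exp\{-(d-1)n(\mu(s)\zeta)^d-d\,n\,\mu(s)^d\zeta^{d-1}u\}.$$
Given this event, its inefficiency is nearly exponential, with a rate that increases with $\zeta$. There are roughly $n^{1-1/d}$ disjoint windows. So we can find $m$ such firms as long as $(d-1)n(\mu(s)\zeta)^d<a\log n$. The largest rate obtained in this way is
$$\Lambda_n(\gamma)=d\,\mu_*\,n^{1/d}\Big(\frac{a\log n}{d-1}\Big)^{1-1/d}.\tag{3}$$
In particular $\Lambda_n(0)=\mu_*(dn)^{1/d}(\log n)^{1-1/d}$. The first theorem says that no other use of the data does better.

**Theorem 3.1** *Let $P_0$ be regular and $z>0$.*

*(i) Let a plan $(\hat s,\hat t)$ with $\hat s\in D$, and an interval $\hat C$ of length at most $z/\Lambda_n(0)$, be chosen from the data in any way. Then*
$$\limsup_n\inf_{P\in\mathcal N_n^{\rm reg}}P\big[\log\vartheta(\hat s,\hat t)\in\hat C\big]\le1-e^{-z}.$$

*(ii) For every selection rule,*
$$\limsup_n\inf_{P\in\mathcal N_n^{\rm reg}}P\big[\Lambda_n(\gamma)U_I\le z\big]\le1-e^{-z}.$$

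*(iii) For every selection rule and every sequence $1\le k=k_n\le n$,*
$$\inf_{P\in\mathcal N_n^{\rm reg}}P[R_I\le k]\le(1+o(1))\Big(1-\exp\Big\{-\frac{k\Lambda_n(\gamma)}{n\kappa}\Big\}\Big).$$

*The procedures may be randomized and may depend on $P_0$.*

The error in (iii) is relative, so the statement remains informative for $k=1$.

The proof draws the production set at random, essentially as the free disposal hull of unobserved plans placed above $G_0$. The prior on their heights is chosen so that, whatever the data, the posterior density of each height decays no faster than an exponential of rate close to $\Lambda_n(\gamma)$.

### 3.2 A selection rule and its confidence bounds

The best window depends on unknown quantities, so the rule tries random windows and keeps the best ones that succeed. Put $\ell=\log n$ and $r=n^{-1/(4d)}$, and write $|\cdot|$ for the volume of a set.

1. **Split.** Draw independent Poisson numbers with means $n_1=n/\ell$ and $n_2=n-2n/\ell$. Take consecutive subsamples of these sizes, called the *pilot* and the *main* sample. Define
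$$\hat f(s,t)=\frac{\#\{\text{pilot firms in }(s+[0,r]^{d-1})\times[t-2r,t-r]\}}{n_1r^d}.$$

2. **Draw windows.** Tile $\mathbb R^{d-1}$ by cubes of side $\ell^2h$. The *blocks* are the cubes at sup-distance at least $r$ from the complement of $D$. Independently in each block $j$, draw $o_j$ uniformly among the points at distance at least $\ell h$ from its boundary. Independently draw a shape $(b_j,\zeta_j)$ from a fixed positive density on $\mathcal B\times(0,\infty)$. Put
$$A_j=o_j-[0,h/\ell]^{d-1},\qquad W_j=o_j+hK(b_j,\zeta_j).$$
Retain the block only if $K(b_j,\zeta_j)\subset[-\ell,\ell]^{d-1}$ and $|K(b_j,\zeta_j)|\ge\ell^{-1/2}$.

3. **Test dominance.** The *candidate* of a retained block is the main firm with the largest $T$ among those with $S\in A_j$. The block *succeeds* if its candidate exists and dominates every main firm with $S\in W_j$.

4. **Select.** The *priority* of block $j$ is $|W_j|$ times the value of $\hat f$ at the highest pilot firm over $A_j$, or zero if there is none. List the candidates of the $m$ successful blocks of highest priority, breaking ties by index. To a listed firm $i$ from block $j$ attach
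$$\hat\lambda_i=n|W_j|\hat f(S_i,T_i).$$

If the subsamples do not fit into the sample, or fewer than $m$ blocks succeed, return any list with $\hat\lambda_i=1$.

**Theorem 3.2** *Assume B I and B II. For this rule,*
$$\sup_{P\in\mathcal P}\ \sup_{z\ge0}\ \big|P[\hat\lambda_IU_I\le z]-(1-e^{-z})\big|\to0 .$$
*Moreover, for some $c>0$,*
$$\inf_{P\in\mathcal P}P\big[\hat\lambda_I\ge c\,n^{1/d}(\log n)^{1-1/d}\big]\to1 .$$

Consequently
$$\big[\,1,\ \exp\{\log(1/\alpha)/\hat\lambda_I\}\,\big]\tag{4}$$
is a confidence interval for the Farrell score of firm $I$. Its coverage tends to $1-\alpha$ uniformly over $\mathcal P$. This coverage accounts for the selection and requires no continuity of the frontier.

**Remark** At a plan fixed in advance, over a point $s_0$, such accuracy is impossible. Replacing $G_0$ by
$$\max\{G_0,\ G_0(s_0)+cn^{-1/d}-\rho(\cdot-s_0)\}$$
adds a region of volume $O(c^d/n)$. It therefore changes the law of the sample by $O(c^d)$ in total variation. Since $c$ is arbitrary, no interval of length $o(n^{-1/d})$ keeps an asymptotic level above $1/2$ on $\mathcal N_n$.

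### 3.3 The bounds are attained

**Theorem 3.3** *Let $P_0$ be regular, and use the rule of Section 3.2.*

*(i) For every $\eta>0$ and $z>0$,*
$$\inf_{P\in\mathcal N_n}P[\hat\lambda_I\ge(1-\eta)\Lambda_n(\gamma)]\to1,\qquad
\liminf_n\inf_{P\in\mathcal N_n}P[\Lambda_n(\gamma)U_I\le z]\ge1-e^{-z}.$$

*(ii) For every sequence $1\le k=k_n\le n$,*
$$\inf_{P\in\mathcal N_n}P[R_I\le k]\ge(1-o(1))\Big(1-\exp\Big\{-\frac{k\Lambda_n(\gamma)}{n\kappa}\Big\}\Big).$$

*(iii) Under $P_0$ itself, $\hat\lambda_I/\Lambda_n(\gamma)\to1$ in probability, and $\Lambda_n(\gamma)U_I$ converges in law to a standard exponential variable.*

For $m=1$, the interval (4) thus has logarithmic length at most $(1+o_P(1))\log(1/\alpha)/\Lambda_n(0)$. By Theorem 3.1(i), no interval of the same level on $\mathcal N_n$ can guarantee a smaller constant.

The probability that a list contains the best firm is $mP[R_I=1]$. Taking $k=1$ in Theorems 3.1 and 3.3 gives the following.

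**Corollary 3.4** *Let $P_0$ be regular and $m=n^{\gamma+o(1)}$ with $0\le\gamma<1-1/d$. Then*
$$\sup_{\rm rules}\ \inf_{P\in\mathcal N_n}P[\text{the list contains the truly best firm}]\sim\frac{m\Lambda_n(\gamma)}{n\kappa}.$$
*For $m=1$ the right side is $d^{1/d}(\mu_*/\kappa)(\log n/n)^{1-1/d}$.*

The same two theorems show that the best true rank one can guarantee for a single firm is of order $(n/\log n)^{1-1/d}$. With five variables, as in the application of [9], this is $(n/\log n)^{4/5}$.

## 4 An example

Consider the first simulation design of [9]. The input $X$ is uniform on $[1,2]$, and $Y=g(X)e^{-U}$ with $U$ exponential of rate 3, independent of $X$. The production function is
$$g(x)=3(x-1.5)^3+0.25x+1.125 .$$
This model is regular, with $d=2$, $\kappa=3$ and $\mu(x)^2=3g(x)/(2g'(x))$. The maximum of $\mu$ lies very close to $x=1.5$, and $\mu_*\approx3.00$.

The Weibull interval of [9] at the most favourable fixed plan has asymptotic logarithmic length $\sqrt{\log(1/\alpha)}/(\mu_*\sqrt n)$. The optimal interval at a selected firm has length $\log(1/\alpha)/(\mu_*\sqrt{2n\log n})$. The ratio of the second to the first is
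$$\sqrt{\frac{\log(1/\alpha)}{2\log n}} .$$

The best guaranteed probability of naming the most efficient firm is about $\sqrt{2\log n/n}$. Asking for $n^{1/4}$ firms instead of one multiplies the scale of their inefficiency by $\sqrt2$.

These are first order values. We make no claim about their accuracy in small samples.

## 5 Conclusions

The North West parameter was introduced in [9] to describe the error of one estimator at one plan. Near a regular model, its maximum along the frontier also determines what any procedure can guarantee about a firm of its own choosing under free disposal. The optimal limit law is exponential, and the gain over a fixed plan is of order $(\log n)^{1-1/d}$.

Our rule was designed to attain the constant with a short proof. It discards much of the data and is not meant for moderate samples as it stands. We have not determined whether a deterministic scan over all firms and windows has the same limit law. Lists of size $n^{1-1/d-o(1)}$ or larger are also outside our results.

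## A Lemmas and proofs

We write $\Lambda=\Lambda_n(\gamma)$ and $\chi_n=k\Lambda/(n\kappa)$. Constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$.

### A.1 Two elementary lemmas

**Lemma A.1** *For $b$ in a compact subset of $\mathcal B$ we have $N_b(\sigma)\ge c\|\sigma\|$, and*
$$|K(b,\zeta)|=\frac{\zeta^{d-1}}{(d-1)!\,\Pi(b)},\qquad \int_{K(b,\zeta)}N_b=\frac{(d-1)\zeta^d}{d!\,\Pi(b)} .$$
*Among sets of the same volume, $K(b,\zeta)$ minimizes the integral of $N_b$.*

**Proof** The linear map
$$(\sigma,\tau)\mapsto(\sigma_1,\dots,\sigma_p,\ \tau-\sigma_{p+1},\dots,\tau-\sigma_{d-1},\ \tau)$$
preserves volume and sends $\{\tau\ge\rho(\sigma)\}$ onto the nonnegative orthant. It turns $\tau+b\cdot\sigma$ into the inner product with the shadow prices. Taking $\tau=\rho(\sigma)$ gives the first claim.

The same map shows that $\{\tau\ge\rho(\sigma),\ \tau+b\cdot\sigma\le\zeta\}$ is a simplex of volume
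$$\int(\zeta-N_b)_+=\frac{\zeta^d}{d!\,\Pi(b)}.$$
Differentiating in $\zeta$ gives $|K|$, and $\int_KN_b=\zeta|K|-\int(\zeta-N_b)_+$. The last claim holds because $K$ is a sublevel set of $N_b$. ∎

**Lemma A.2** *The following hold along any sequence of models $P_n\in\mathcal N_n$.*

*(a) If $\chi_n\to\chi\in(0,\infty]$, then $\Lambda U_{(k)}\to\chi$ in probability.*

*(b) If $\chi_n\to0$, then $P[\Lambda U_{(k)}>1]=O(\chi_n^2)$. For any sequence $c_n\to c>0$,*
$$E\exp\{c_n\min(\Lambda U_{(k)},1)\}-1\le(c+o(1))\chi_n .$$

*(c) If $\chi_n\to0$ and $k$ is constant or tends to infinity, then $\Lambda U_{(k)}/\chi_n$ converges in law to a variable of mean one. This remains true for an independent random sample size $n(1+o_P(1))$.*

**Proof** The density of $U_1$ is $\int_Df(s,G(s)-u)\,ds$, which equals $\kappa+o(1)$ uniformly on $[0,C/\Lambda]$. Its distribution function therefore satisfies $F_U(u)=(\kappa+o(1))u$ there.

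The variable $F_U(U_{(k)})$ has the Beta$(k,n+1-k)$ law, with mean at most $k/n$ and second moment at most $2k^2/n^2$. Multiplied by $n/k$, it tends in law to Gamma$(k)/k$ for constant $k$, and to 1 if $k\to\infty$. This gives (a) and (c). Part (b) follows from the two moment bounds, Markov's inequality, and $e^x-1\le x+Cx^2$ for bounded $x$. ∎

### A.2 The lower bound

Fix $\eta\in(0,1)$ and put $\bar\mu=(1+\eta)\mu_*$. Define $H$ and $\lambda$ by
$$(d-1)n(\bar\mu H)^d=(a+2\eta)\log n,\qquad \lambda=d\,n\,\bar\mu^dH^{d-1},$$
and put
$$H'=\frac{a+\eta}{a+2\eta}H,\qquad \lambda'=\frac{\lambda}{1-e^{-\lambda(H-H')}} .$$
Then $H\asymp h$ and $\lambda H\asymp\log n$. Hence
$$\lambda'/\Lambda\to c_\eta:=(1+\eta)(1+2\eta/a)^{1-1/d},$$
and $c_\eta\to1$ as $\eta\to0$.

Let $s_j$ be the points in $D$ of the lattice of mesh $\delta=H/\log n$ through the lower corner of $D$. Put
$$\rho_n(\sigma)=\rho_0(\sigma)+n\sum_{l\le p}\max(-\sigma_l,0),\qquad \varphi_j(s)=G_0(s_j)-\rho_n(s-s_j).$$
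Let $v_0=\delta(1+\max_D\|\nabla G_0\|_1)$. For a vector $v$ of heights $v_j\in[v_0,H]$, define
$$G_v(s)=\max_j\{\varphi_j(s)+v_j\},\qquad Z(v)=\int\bar f\,1\{t\le G_v(s)\} .$$
Since $\rho_n$ is subadditive and at most $\rho$, the function $G_v$ satisfies (1) on all of $\mathbb R^{d-1}$. Finally, let
$$F_j(w)=\{s\in D:\varphi_j(s)+w\ge G_0(s)\}.$$

**Lemma A.3** *We have $G_0\le G_v\le G_0+H$ on $D$, and $|F_j(H)|\le CH^{d-1}$. The function*
$$v_j\mapsto n(\bar\mu v_j)^d-n\log Z(v)$$
*is nondecreasing on $[v_0,H]$.*

**Proof** Each $s\in D$ lies in $s_j+[0,\delta]^{d-1}$ for some $j$. For this $j$ we have $\varphi_j(s)+v_0\ge G_0(s)$. Thus $G_v\ge G_0$ and $Z\ge1$.

For $b\in\nabla G_0(D)$ we have $\rho_n(\sigma)+b\cdot\sigma=N_b(\tilde\sigma)$. Here $\tilde\sigma$ is obtained by replacing each negative input coordinate $\sigma_l$ by $(n-b_l)|\sigma_l|/b_l$. Lemma A.1, applied to each sign pattern of the input coordinates, gives
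$$\rho_n(\sigma)+b\cdot\sigma\ge c\|\sigma\|,\qquad |\{\sigma:\rho_n(\sigma)+b\cdot\sigma\le w\}|=(1+O(1/n))\,|K(b,w)| .$$
By the mean value theorem, $G_0(s)-\varphi_j(s)\ge c\|s-s_j\|$. So $G_v\le G_0+H$, and $F_j(w)$ lies within distance $w/c$ of $s_j$.

For $s=s_j+\sigma\in F_j(w)$, Taylor's formula now gives $\rho_n(\sigma)+\nabla G_0(s_j)\cdot\sigma\le w+Cw^2$. Therefore, uniformly in $j$ and $w\le H$,
$$\int_{F_j(w)}f_0(s,G_0(s))\,ds\le(1+o(1))\,d\,\mu(s_j)^dw^{d-1}\le d\,\bar\mu^dw^{d-1}.$$

When $v_j$ rises from $w_1$ to $w_2$, every plan added to the production set has the form $(s,\varphi_j(s)+w)$ with $w_1<w\le w_2$ and $s\in F_j(w)$. Hence $Z$ rises by at most $(\bar\mu w_2)^d-(\bar\mu w_1)^d$. Since $Z\ge1$, the same bound holds for $\log Z$. ∎

**The prior.** Let the heights $V_j$ be independent, with density on $[v_0,H]$ proportional to $e^{-\psi}$, where
$$\psi(w)=\lambda w-n(\bar\mu w)^d .$$
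Given $V$, draw the sample from $P_{G_V}\in\mathcal N_n$. Write $\mathbb P$ and $\mathbb E$ for the joint law and its expectation. Any randomization, including the draw of $I$, is counted as part of the data.

On $[0,H]$ the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(H)=(a+2\eta)\log n$. Thus $\psi(H')\ge(a+\eta)\log n$. Since $\lambda\delta=O(1)$, the normalizing integral is at least $\int_{v_0}^{v_0+\delta}e^{-\lambda w}dw\ge c\delta$. It follows that
$$\mathbb P[V_j>H']\le Cn^{-a-\eta}\log n .$$
There are $O(\delta^{1-d})$ lattice points. With $\Xi=\bigcup_{j:V_j>H'}F_j(H)$, we obtain
$$\mathbb E|\Xi|\le n^{-a-\eta+o(1)},\qquad \mathbb P[\max_jV_j>H']\le n^{\gamma-\eta+o(1)}.\tag{5}$$

**Lemma A.4** *Let $\hat s\in D$ be chosen from the data, let $J$ be the index attaining the maximum in $G_V(\hat s)$, and let $u>0$.*

*(a) For every data-dependent interval $\hat C$ of length at most $u$,*
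$$\mathbb P[G_V(\hat s)\in\hat C,\ V_J\le H']\le1-e^{-\lambda'u}.$$

*(b) If $\hat s=S_I$, then*
$$\mathbb P[U_I\le\min(U_{(k)},u),\ V_J\le H']\le\mathbb E\exp\{\lambda'\min(U_{(k)},u)\}-1 .$$

**Proof** The posterior density of $V$ is proportional to
$$e^{-\lambda\sum_jv_j}\cdot\Big[e^{n\sum_j(\bar\mu v_j)^d}Z(v)^{-n}\prod_i1\{T_i\le G_v(S_i)\}\Big].$$
In particular $J$ is almost surely unique. By Lemma A.3, the bracket is nondecreasing in each coordinate.

Condition on the data and on all heights except $V_j$. The density of $V_j$ is then $e^{-\lambda w}M(w)$, with $M$ nondecreasing on $[v_0,H]$. For $v_0\le w\le H'$, its survival function satisfies
$$Q(w)\ge M(w)\int_w^He^{-\lambda x}dx\ge e^{-\lambda w}M(w)/\lambda' .$$
So the hazard rate is at most $\lambda'$ below $H'$, and
$$Q(w_2)\ge e^{-\lambda'(w_2-w_1)}Q(w_1)\qquad(w_1\le w_2\le H').\tag{6}$$
Under the same conditioning, $\{J=j\}$ is an upper interval of values of $V_j$. On it, $G_V(\hat s)=\varphi_j(\hat s)+V_j$.

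In either part, let $w_1$ and $w_2$ be the infimum and supremum of the values of $V_j$ for which $J=j$ and the event in question occurs. In (b) we also require $U_I\ge0$, which holds almost surely. If there are no such values, this $j$ contributes nothing.

(a) Here $w_2-w_1\le u$. By (6),
$$Q(w_1)-Q(w_2)\le(1-e^{-\lambda'u})Q(w_1),$$
and $Q(w_1)$ is at most the conditional probability of $J=j$. Take expectations and sum over $j$.

(b) Every $U_i$, and hence $U_{(k)}$, is a continuous nondecreasing function of $V_j$. On $[w_1,w_2]$, the function $U_I$ is nonnegative and has slope one. Thus $w_2-w_1\le\min(U_{(k)},u)$ at $V_j=w_2$, and so also for all $V_j>w_2$. For these larger values we still have $J=j$. By (6),
$$Q(w_1)-Q(w_2)\le(e^{\lambda'(w_2-w_1)}-1)\,Q(w_2).$$
The right side is at most the conditional expectation of $(e^{\lambda'\min(U_{(k)},u)}-1)1\{J=j\}$. Take expectations and sum over $j$. ∎

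**Proof of Theorem 3.1** We first bound the three probabilities under $\mathbb P$.

(i) Take $\gamma=0$. An interval for $\log\vartheta(\hat s,\hat t)$ is a translate of an interval for $G_V(\hat s)$. By Lemma A.4(a) and (5), its coverage is at most $1-e^{-c_\eta z}+o(1)$.

(ii) Apply Lemma A.4(a) with $\hat s=S_I$, $u=z/\Lambda$ and $\hat C=[T_I,T_I+u]$. If $V_J>H'$, then $S_I\in\Xi$, because $G_V\ge G_0$. Since the list consists of $m$ distinct firms,
$$\mathbb P[U_I\le u,\ S_I\in\Xi]\le\frac1m\sum_i\mathbb P[U_i\le u,\ S_i\in\Xi]\le\frac{Cnu}{m}\,\mathbb E|\Xi|\le n^{-\eta+o(1)} .$$
Hence $\mathbb P[\Lambda U_I\le z]\le1-e^{-c_\eta z}+o(1)$.

(iii) By passing to subsequences we may assume $\chi_n\to\chi\in[0,\infty]$. Almost surely, $R_I\le k$ is equivalent to $U_I\le U_{(k)}$. The case $\chi=\infty$ is trivial. For $0<\chi<\infty$, Lemma A.2(a) and the bound just proved give $1-e^{-c_\eta\chi}+o(1)$.

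Let $\chi=0$ and $u=1/\Lambda$. Given $V$ and all inefficiencies, the position of a firm with $U_i\le u$ has density at most $C$. Therefore
$$\mathbb P[R_I\le k,\ U_I\le u,\ S_I\in\Xi]\le\frac{Ck}{m}\,\mathbb E|\Xi|\le kn^{1/d-1-\eta+o(1)}=o(\chi_n).$$
Together with Lemmas A.4(b) and A.2(b), this yields $\mathbb P[R_I\le k]\le(c_\eta+o(1))\chi_n$.

It remains to pass to regular models. The function $G_v$ has Lipschitz constant $O(n)$. Let $G_v^*$ be its convolution with a smooth probability density supported in a ball of radius $n^{-5}$ about zero, and put
$$\tilde G_v=(1-n^{-4})G_v^*+n^{-4}G_0 .$$
Convolution preserves (1), so the shadow prices of $G_v^*$ are nonnegative. Those of $\tilde G_v$ are then positive. Hence $P_{\tilde G_v}\in\mathcal N_n^{\rm reg}$, and $\|\tilde G_v-G_v\|_\infty=O(n^{-4})$ on $D$.

The laws of the samples under $G_v$ and $\tilde G_v$ differ by $O(n^{-3})$ in total variation. In (i) and (ii), the change of target is absorbed by lengthening the intervals by $O(n^{-4})$. In (iii), ranks change only if two inefficiencies lie within $O(n^{-4})$ of each other. This has probability $O(n^{-2})$, which is negligible because $\chi_n\ge1/n$.

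All three bounds thus hold for the prior average over the models $P_{\tilde G_V}$, and so for the infimum over $\mathcal N_n^{\rm reg}$. Let $\eta\to0$. ∎

### A.3 Analysis of the rule

We realize the pilot and main samples as independent Poisson processes with intensities $n_1f$ and $n_2f$. The sample is completed from an independent iid *reserve* sequence. Outside an event of probability $O(n^{-2})$, the number of reserve firms needed lies between $0$ and $2n/\ell$. We may therefore analyse the rule as a function of the two processes.

Error terms below are uniform over $\mathcal P$, or over $\mathcal N_n$ where that class is under discussion, and over retained blocks.

**Lemma A.5** *With probability tending to one, the following hold.*

*(a) $\hat f-f=o(1)$ uniformly over the plans $(s,t)\in\Psi$ with $s$ in a block and $t\ge t_0+2r$.*

*(b) Over every $A_j$ there is a pilot firm with inefficiency at most $1/\ell$.*

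**Proof** The box defining $\hat f(s,t)$ is dominated by $(s,t)$, so it lies in $\Psi^\circ$. The bias is therefore at most $\omega(Cr)$. Boxes form a Vapnik–Chervonenkis class, so the stochastic error is uniformly $O_P(n_1^{-1/2}r^{-d})=o_P(1)$.

In (b), the number of such firms over $A_j$ is Poisson with mean at least $n_1|A_j|/(L\ell)=n^{1/d-o(1)}$. There are fewer than $n$ blocks, so a union bound applies. ∎

Fix a retained block with sets $A$ and $W$. They overlap in a null set, and $|A|/|W|\to0$. For $s\in A$ and $s'\in W$ we have $\rho(s'-s)\le2\ell h$. For $s\in A$ and $u\ge0$, put
$$\nu(s)=n|W|f(s,G(s)),$$
$$\Phi(s,u)=n_2P[S\in A,\ T>G(s)-u]+n_2P[S\in W,\ T>G(s)-u-\rho(S-s)].$$

**Lemma A.6** *The probability that the block succeeds with its candidate in $ds$ is*
$$(1+o(1))\,|W|^{-1}e^{-\Phi(s,0)}\,ds .\tag{7}$$
*Given success and the position $s$, let $U$ be the inefficiency of the candidate. Then $\nu(s)U$ has density $(1+o(1))e^{-z}$, uniformly for bounded $z\ge0$.*

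**Proof** By the Mecke equation [8, Theorem 4.1], the position and inefficiency of a successful candidate have sub-probability density
$$n_2f(s,G(s)-u)\,e^{-\Phi(s,u)} .\tag{8}$$

Let $u\le1/\ell$. The part of $\Phi(s,u)-\Phi(s,0)$ that comes from $W$ is $n_2$ times the mass of a region of volume $|W|u$. By (1), this region lies in $\Psi^\circ$. It also lies within $o(1)$ of $(s,G(s))$. The part that comes from $A$ is at most $nL|A|u$. Hence
$$\Phi(s,u)-\Phi(s,0)=(1+o(1))\,\nu(s)u\qquad(0\le u\le1/\ell).$$

The function $\Phi$ is nondecreasing in $u$. So the integral of (8) over $u>1/\ell$ is at most $nLe^{-\Phi(s,0)}e^{-\nu(s)/(2\ell)}$. This is negligible compared with (7), because $\nu(s)\ge n^{1/d-o(1)}$. Integrating (8) in $u$ gives (7), and dividing (8) by (7) gives the conditional density. ∎

For a listed firm $i$, write $\nu_i$ for the value of $\nu(S_i)$ in its block.

**Lemma A.7** *(a) There is $c>0$ such that, with probability tending to one uniformly over $\mathcal P$, at least $m$ blocks succeed and all listed firms have $\nu_i\ge cnh^{d-1}$.*

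*(b) For each $\eta\in(0,1/2)$, with probability tending to one uniformly over $\mathcal N_n$, all listed firms have $\nu_i\ge(1-2\eta)\Lambda$.*

**Proof** Fix a closed cube $O$ in the interior of $D$, and a compact set $\mathcal U$ of shapes with nonempty interior. Blocks with shape in $\mathcal U$ are retained for large $n$. For a given shape, let $\bar\Phi$ be the average of $\Phi(s,0)$ over the blocks contained in $O$, over their random points $o$, and over $s\in A$.

Suppose that
$$\sup_{\mathcal U}\bar\Phi\le a'\log n\quad\text{for some constant }a'<a.\tag{9}$$
There are $n^{1-1/d-o(1)}$ blocks in $O$, and $|A|/|W|=n^{-o(1)}$. By (7) and Jensen's inequality, the expected number of successful blocks in $O$ with shape in $\mathcal U$ is at least $n^{\gamma+a-a'-o(1)}$. Blocks are independent. By Chebyshev's inequality, at least $m$ of these blocks succeed with probability tending to one.

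To verify (9), put
$$\Delta(s,s')=G(s')-G(s)+\rho(s'-s)\ge0 .$$
By (1), $G\le G(o)+h/\ell$ on $A$. Let $M$ bound $f$ on the region over $W$ that is counted in $\Phi(s,0)$. Then
$$\Phi(s,0)\le nM\int_W\Delta(s,s')\,ds'+nL|A|\,\{G(o)-G(s)+h/\ell\}.\tag{10}$$

Both terms are nonnegative, and the possible points $o$ fill a fraction $1-o(1)$ of $O$. At the cost of a factor $1+o(1)$, we may therefore average the right side over all $o\in O$. For any bounded measurable $g$ and small shifts $y,y'$,
$$\Big|\int_O\{g(o+y)-g(o+y')\}\,do\Big|\le C\|g\|_\infty\|y-y'\|,\tag{11}$$
since the integrals cancel on the overlap of the two translated cubes. With $g=G-t_0$, this shows that the second term of (10) has average $O(n(h/\ell)^d)=o(\log n)$.

(a) Take $M=L$ and apply (11) with $g=G-t_0$ to the first term. Since $nh^d=\log n$,
$$\bar\Phi\le\Big(C\int_{K(b,\zeta)}\|\sigma\|\,d\sigma+o(1)\Big)\log n .$$
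So (9) holds for a fixed $\mathcal U$ on which $\zeta$ is small enough. This gives $m$ successful blocks with $|W|\ge ch^{d-1}$.

By Lemma A.5, each priority lies between $|W_j|/(2L)$ and $2L|W_j|$. All listed blocks therefore have $|W_j|\ge c'h^{d-1}$, which proves (a).

(b) Now we may take $M=M_O+o(1)$, where $M_O=\max_Of_0(s,G_0(s))$. Apply (11) to $g=G-G_0$, whose norm is at most $\varepsilon_n$, and apply Taylor's formula to $G_0$. With $b_O$ the mean of $\nabla G_0$ over $O$, this gives
$$\bar\Phi\le\Big(M_O\int_{K(b,\zeta)}N_{b_O}+o(1)\Big)\log n .$$

Choose an interior point $s^\circ$ with $\mu(s^\circ)>(1-\eta)\mu_*$. Define $\zeta^\circ$ by $(d-1)(\mu(s^\circ)\zeta^\circ)^d=(1-\eta)a$. Let $O$ shrink to $s^\circ$ and $\mathcal U$ to $(\nabla G_0(s^\circ),\zeta^\circ)$. By Lemma A.1,
$$M_O\int_KN_{b_O}\to(1-\eta)a,\qquad
\frac{n|W|f_0(o,G_0(o))}{\Lambda}\to\frac{\mu(s^\circ)}{\mu_*}(1-\eta)^{1-1/d}>(1-\eta)^2 .$$
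Fix $O$ and $\mathcal U$ so small that (9) holds and the last ratio exceeds $(1-\eta)^2$ throughout.

By Lemma A.5(b), the highest pilot firm over $A_j$ is within $o(1)$ of $(o_j,G_0(o_j))$. So in every retained block, both $\nu$ and $n$ times the priority equal $(1+o(1))\,n|W_j|f_0(o_j,G_0(o_j))$. The $m$ successful blocks of highest priority thus have $\nu\ge(1-2\eta)\Lambda$. ∎

**Proof of Theorem 3.2** Let $\mathcal F$ be generated by the windows, the pilot sample, the success indicators, the positions $S$ of the successful candidates, and the random place in the list that defines $I$. The block of $I$ and the number $\nu_I$ are $\mathcal F$-measurable.

The main process is independent across blocks and independent of the pilot sample. So, when at least $m$ blocks succeed, the conditional law of $U_I$ given $\mathcal F$ is the one in Lemma A.6. By Lemma A.7(a), $\nu_IU_I$ therefore converges in law to a standard exponential variable, uniformly over $\mathcal P$.

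In particular $U_I\to0$ in probability. Lemma A.5(a) then gives
$$\hat\lambda_I/\nu_I\to1\quad\text{in probability, uniformly over }\mathcal P.\tag{12}$$
The first assertion follows. The second follows from (12) and Lemma A.7(a), since $nh^{d-1}=n^{1/d}(\log n)^{1-1/d}$. ∎

**Proof of Theorem 3.3** (i) Combine Lemma A.7(b), (12) and Theorem 3.2.

(ii) Take any sequence $P_n\in\mathcal N_n$. By passing to subsequences, assume that $\chi_n\to\chi\in[0,\infty]$ and that $k$ is constant or tends to infinity. If $\chi>0$, the claim follows from (i) and Lemma A.2(a).

Let $\chi=0$. Form an enlarged sample from the pilot firms, the main firms and the first $\lfloor2n/\ell\rfloor$ reserve firms. Outside an event of probability $O(n^{-2})$, it contains the actual sample. Let $\tau$ be its $k$th smallest inefficiency. Let $\tau'\ge\tau$ be the same quantity after deleting the main firms over $A\cup W$ in the block of $I$. (An order statistic that does not exist is set to $\infty$.)

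Fix a small $\eta>0$. Let $\Omega_n\in\mathcal F$ be the event that at least $m$ blocks succeed and $\nu_I\ge(1-2\eta)\Lambda$. Its probability tends to one by Lemma A.7.

On $\Omega_n$, condition on $\mathcal F$ and on all undeleted firms. The law of $U_I$ is still that of Lemma A.6. Given also the candidate, the other deleted firms form a Poisson process over $A\cup W$ of intensity at most $nf$. The probability that one of them has inefficiency at most $\eta/\nu_I$ is bounded by
$$nL(|A|+|W|)\,\eta/\nu_I\le C\eta .$$
If there is no such firm and $U_I<\min(\tau',\eta/\nu_I)$, then $I$ has rank at most $k$ in the enlarged sample. Lemma A.6 now gives
$$P_n[R_I\le k]\ge(1-C\eta)\,E\big[\min\{(1-2\eta)\Lambda\tau,\ \eta\}\,1_{\Omega_n}\big]-O(n^{-2}).$$

Divide by $\chi_n$. By Lemma A.2(c), $\Lambda\tau/\chi_n$ converges in law to a variable of mean one, while $\eta/\chi_n\to\infty$. Fatou's lemma yields
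$$\liminf_n P_n[R_I\le k]/\chi_n\ge(1-C\eta)(1-2\eta).$$
Let $\eta\to0$.

(iii) Under $P_0$, Taylor's formula and Lemma A.1 give
$$\Delta(s,s')=(1+o(1))\,N_{\nabla G_0(s)}(s'-s)\qquad(s\in A,\ s'\in W).$$
Choose $\zeta$ with $|K(\nabla G_0(s),\zeta)|=|W|$, so that $\nu(s)=d\,n\,\mu(s)^d\zeta^{d-1}$. The minimizing property in Lemma A.1, together with $\mu(s)\le\mu_*$, gives
$$\Phi(s,0)\ge(1-o(1))(d-1)\,n(\mu(s)\zeta)^d\ge(1-o(1))\Big(\frac{\nu(s)}{\Lambda}\Big)^{d/(d-1)}a\log n .$$

There are at most $n^{1-1/d}$ blocks. By (7), for each $\eta>0$ the expected number of successful candidates with $\nu>(1+\eta)\Lambda$ is at most
$$n^{1-1/d-(1+\eta)a}=n^{\gamma-\eta a}=o(m).$$
Hence $P_0[\nu_I>(1+\eta)\Lambda]\to0$. With (i) and (12), this proves $\hat\lambda_I/\Lambda\to1$ in probability. The limit law follows from Theorem 3.2. ∎

The passage from a prior average to a worst case in Section A.2 is the standard Bayes reduction; see [7] for its use in boundary estimation.
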